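\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lmma}[thrm]{Lemma}
\newtheorem{crll}[thrm]{Corollary}
\newtheorem{remk}[thrm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}

\begin{document}
\title{\bf The exact order of the variance lost to microstructure noise in a subordinated Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure-jump subordinated Brownian motion is observed with additive noise, at spacing $\delta$, up to time $T$. We construct data-driven, exactly unbiased estimators of the two cumulants that determine its volatility and kurtosis parameters. Their variance exceeds that of the noiseless continuous-record estimators by $O(\rho_\delta/T)$, where $\rho_\delta$ is an explicit functional of the L\'evy measure. Under Gaussian noise we prove a matching lower bound. The quantity $\rho_\delta$ is always of smaller order than the squared error $\delta^{1/2}$ of pre-averaging. It has order $\delta^{2/3}$ in the normal inverse Gaussian model and $\delta\log^2(1/\delta)$ in the variance gamma model. No relation between $T$ and $\delta$ is required.
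\end{abstract}

\section{Introduction}

In this paper we determine how much accuracy is lost to additive noise when estimating a pure-jump subordinated Brownian motion (SBM) $X$ with an unspecified random clock. The parameters of interest are the variance $\sigma^2$ per unit time and the kurtosis parameter $\kappa$. Equivalently, they are the cumulants $c_2=\sigma^2$ and $c_4=3\sigma^4\kappa$ of $X_1$. The data are noisy observations at spacing $\delta=T/n$ on $[0,T]$.

Most work on microstructure noise concerns a fixed horizon and a process with a Brownian component. There the two-scales estimator of \cite{ZMA} has squared error of order $\delta^{1/3}$. Multi-scale estimators \cite{Zh}, realized kernels \cite{BHLS} and pre-averaging \cite{JLMPV} reduce this to $\delta^{1/2}$, which is optimal for diffusions \cite{GJ}. Jacod, Podolskij and Vetter \cite{JPV} obtain the same order for the quadratic variation and higher power variations of a discontinuous semimartingale. Koike \cite{Ko} studies the efficient constants for jumps at that order, and Fan and Wang \cite{FW} separate jumps from a noisy diffusion with wavelets. To our knowledge, $\delta^{1/2}$ is the best order established for these power variations, also when $X$ is pure-jump.

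The noisy SBM was studied by Figueroa-L\'opez and Lee \cite{FL}. They built unbiased two-scales estimators of $\sigma^2$ and, for known $\sigma$, of $\kappa$. They reported mean-squared errors with leading terms of orders $\delta^{1/3}/T$ and $\delta^{3/5}/T$, and concluded that both are $o(1/T)$. That conclusion cannot hold. We show that an unbiased estimator of $c_r$ has variance at least $c_{2r}/T$, the variance obtained from a noiseless continuous record. The quantity that can be $o(1/T)$ is the \emph{excess} over this benchmark.

Our main result gives the exact order of the smallest possible excess. With $\nu$ the L\'evy measure of $X$, let
\begin{equation}\label{rho}
\rho_\delta:=\min_{H>0}\Big\{\frac1H+\delta\int\log(1+Hx^2)\,\nu(dx)\Big\}.
\end{equation}
For sub-Gaussian white noise we construct unbiased estimators $\hat c_2,\hat c_4$, which use no knowledge of $\nu$, such that
\[
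\Var(\hat c_r)=\frac{c_{2r}}{T}+O\Big(\frac{\rho_\delta}{T}\Big),\qquad\text{uniformly in }T\ge1 .
\]
Under Gaussian noise, no statistic can approximate the continuous-record estimator with mean-squared error of smaller order than $\rho_\delta/T$, even if $\nu$ is known. The remainder is therefore optimal, logarithmic factors included. We always have $\rho_\delta=o(\delta^{1/2})$, and $\rho_\delta\asymp\delta^{2/(2+\beta)}$ when the small jumps are $\beta$-stable-like. In the normal inverse Gaussian (NIG) and variance gamma (VG) models, $\rho_\delta$ is of smaller order than both $\delta^{1/3}$ and $\delta^{3/5}$.

Averaging over $H$ observations leaves a squared error of order $1/H$ from the noise. It also leaves one of order $H\delta$ from products of distinct jumps in the same window. Balancing the two gives $\delta^{1/2}$. We use a much longer window, and estimate and remove the products one scale at a time. Several ingredients are borrowed. Two-scales statistics of pre-averaged prices appear in \cite{MZC}. Good's formula \cite{Go} writes a cumulant as a moment of independent copies weighted by roots of unity; we use it to make the corrections centered and orthogonal across distant scales. The thresholds are those of wavelet shrinkage \cite{DJ}, in the level-dependent form of \cite{DeJu}. The telescoping resembles multilevel Monte Carlo \cite{Gi}, and end effects are removed by Quenouille's device \cite{Qu}. The lower bound is in the spirit of \cite{CR}.

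Section~\ref{S2} sets out the model, and Section~\ref{S3} the benchmark. Section~\ref{S4} contains the estimators and the main theorems. Section~\ref{S5} evaluates the rates in examples. The proofs are in the Appendix.

\section{The model and the sampling scheme}\label{S2}

We consider the symmetric SBM
\begin{equation}\label{model}
X_t=\sigma W(\tau_t),\qquad \E\tau_1=1,\quad \Var(\tau_1)=\kappa,\quad \E\tau_1^4<\infty,
\end{equation}
where $\sigma>0$, $W$ is a Brownian motion and $\tau$ is an independent subordinator without drift. Let $\Lambda$ be the L\'evy measure of $\sigma^2\tau$, and let $\varphi_s$ be the $N(0,s)$ density. Then $X$ has no Gaussian part, and its L\'evy density is $\nu(x)=\int\varphi_s(x)\Lambda(ds)$. We write $c_j=\int x^j\nu(dx)$ for $j\ge2$.

The observations are
\[
\widetilde X_i=X_{i\delta}+\varepsilon_i,\qquad i=0,\dots,n,\qquad T=n\delta .
\]
The $\varepsilon_i$ are i.i.d., centered and independent of $X$. Their law is unknown, but for a known $\omega>0$,
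\begin{equation}\label{subg}
\E e^{t\varepsilon_0}\le e^{\omega^2t^2/2},\qquad t\in\mathbb R .
\end{equation}
Remark~\ref{heavy} treats noise with heavier tails. Throughout, $\delta\le\delta_0$. The positive constants $\delta_0,c,C$ may depend on $\nu$, $\omega$ and the power or polynomial being estimated, but never on $\delta$, $T$ or a window length. We write $a\asymp b$ for $cb\le a\le Cb$.

Define
\[
\Psi(H)=\int\log(1+Hx^2)\nu(dx),\quad \psi(H)=\int\frac{Hx^2}{1+Hx^2}\nu(dx),\quad \eta(H)=\delta H\psi(H).
\]
The functions $\Psi$ and $\psi=H\Psi'$ are increasing and concave, and $\psi\le\Psi\le c_2H$. Hence the minimizer $H^*$ in \eqref{rho} solves $\eta(H^*)=1$, and
\begin{equation}\label{basic}
\begin{gathered}
t\,\eta(H)\le\eta(tH)\le t^2\eta(H)\quad(t\ge1),\\
H^*\ge(c_2\delta)^{-1/2},\qquad c\delta\le\rho_\delta\le2\delta\Psi(H^*).
\end{gathered}
\end{equation}
Dominated convergence gives $\Psi(H)=o(H)$, so $\rho_\delta=o(\delta^{1/2})$. By concavity we also have
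\begin{equation}\label{conc}
\log(1+Hx^2)\ge x^2\log(1+H)\ \text{ if }|x|\le1,\quad\text{and the reverse if }|x|\ge1.
\end{equation}

\section{The method of moments benchmark}\label{S3}

With a noiseless continuous record, the moment estimator of $c_r$ is
\[
\hat c_r^{(T)}=\frac1T\sum_{t\le T}(\Delta X_t)^r,\qquad \E\hat c_r^{(T)}=c_r,\qquad \Var\big(\hat c_r^{(T)}\big)=\frac{c_{2r}}T .
\]
The following form of the Cram\'er--Rao argument identifies the excess variance with a squared distance to this estimator.

\begin{prop}\label{pyth}
Let $r\in\{2,4\}$, fix the law of the noise, and let $\tilde c$ be a statistic with finite variance under a given model \eqref{model}. Suppose that either
\begin{itemize}
\item[(a)] $\tilde c$ is unbiased for $c_r$ under every symmetric pure-jump L\'evy process with $0<c_8<\infty$, or
\item[(b)] $\tilde c$ is unbiased for $c_r$ under every model \eqref{model}, and the given $\Lambda$ has a density.
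\end{itemize}
Then
\begin{equation}\label{pytheq}
\Var(\tilde c)=\frac{c_{2r}}T+\E\big(\tilde c-\hat c_r^{(T)}\big)^2 .
\end{equation}
\end{prop}

\begin{remk}\label{corr}\rm
For every number of subgrids, the bias-corrected estimator of $\sigma^2$ in \cite{FL} satisfies (a). Its variance is therefore at least $3\sigma^4\kappa/T$. This term is present in Theorem 4.3 of \cite{FL}, but is lost in their Proposition 4.5. Their $o(1/T)$ claim for $\kappa$ fails too: if $\Lambda$ has a density, an unbiased estimator of $\kappa$ has variance at least $c/T$, even when $\sigma$ is known. See Section~\ref{A1}.
\end{remk}

\section{Robust estimators with optimal excess variance}\label{S4}

\subsection{Bias corrected estimators}

Fix an integer $r\ge2$. Let $\mathcal H$ be the set of powers of two in $[\delta^{-1/2},(32r^2\delta)^{-1}]$, and take $H\in\mathcal H$. The letter $K$ always denotes one of $1,2,4,\dots,H$.

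For a complex string $y=(y_0,\dots,y_{M-1})$, define the pre-averaged returns
\[
L_Ky(i)=\frac1K\sum_{j=0}^{K-1}(y_{i+K+j}-y_{i+j}),\qquad i\in I_K:=\{0,\dots,M-2K\},
\]
and set $L_Ky(i)=0$ for all other $i\in\mathbb Z$. They satisfy $L_{2K}y=R_KL_Ky$, where
\[
R_Kz(i)=\big(\tfrac12z(i)+z(i+K)+\tfrac12z(i+2K)\big)\one_{I_{2K}}(i).
\]
The two-scales power variation of a finitely supported sequence $z$ is
\[
Q_K(z)=\frac1K\sum_{i\in\mathbb Z}\bigg[\Big(\sum_{m=0}^{2r}z(i+mK)\Big)^r-\Big(\sum_{m=1}^{2r}z(i+mK)\Big)^r\bigg].
\]
The effect of doubling the window is measured by
\[
D_K(z)=Q_K(z)-Q_{2K}(R_Kz).
\]
For $K<H$ we evaluate $D_K$ at the thresholded returns
\begin{equation}\label{thr}
\widehat L_Ky(i)=L_Ky(i)\one\{|L_Ky(i)|>\lambda_K\},\qquad \lambda_K^2=\frac{96r\omega^2\log_2(H/K)}K,
\end{equation}
and put
\[
U_H(y)=Q_H(L_Hy)+\sum_{K<H}D_K(\widehat L_Ky).
\]

This statistic is applied to a folded version of the data. Let $\zeta$ be a primitive $r$th root of unity, let $N$ be the largest even integer with $rN\le n$, and set
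\[
Y_i=\sum_{a=0}^{r-1}\zeta^a\widetilde X_{aN+i},\qquad 0\le i<N .
\]
With $Y'$ and $Y''$ the two halves of the string $Y$, the estimator is
\begin{equation}\label{est}
\hat c_{r,H}=\frac{{\rm Re}\,\{2U_H(Y)-U_H(Y')-U_H(Y'')\}}{rN\delta}.
\end{equation}
Our first theorem requires neither subordination nor symmetry.

\begin{thrm}\label{upper}
Let $X$ be any L\'evy process without Gaussian part and with $0<c_{2r}<\infty$. For all $T\ge1/4$ and $H\in\mathcal H$, we have $\E\hat c_{r,H}=c_r$ and
\[
\E\big(\hat c_{r,H}-\hat c_r^{(T)}\big)^2\le\frac{C\,\mathcal R(H)}T,\qquad \mathcal R(H):=\frac{1+\eta(H)^2}H+\delta\Psi(H).
\]
\end{thrm}

\subsection{Optimal selection of $H$}

The bound is of order $\rho_\delta/T$ when $H\asymp H^*$, but $H^*$ depends on the unknown clock. For a real string $y$ of length $M$, put $m=\lfloor M/(2H)\rfloor$ and
\[
p_H(y)=\frac1m\sum_{j=0}^{m-1}\cos\Big(\frac{\sqrt H}{2\omega}L_Hy(2Hj)\Big).
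\]
Let $\widehat H(y)$ be the smallest $H\in\mathcal H$ with $p_H(y)\le1/2$, or $\max\mathcal H$ if there is none.

Split the data into $(\widetilde X_0,\dots,\widetilde X_{n'})$ and $(\widetilde X_{n'+1},\dots,\widetilde X_{2n'+1})$, where $n'=\lfloor(n-1)/2\rfloor$. On each part compute \eqref{est}, using the value $\widehat H$ obtained from the other part. Let $\hat c_r$ be the average of the two results.

\begin{thrm}\label{main}
In the model \eqref{model}, let $r\in\{2,4\}$ and $T\ge1$. Then $\hat c_r$ is unbiased for $c_r$, and
\[
\Var(\hat c_r)-\frac{c_{2r}}T=\E\big(\hat c_r-\hat c_r^{(T)}\big)^2\le\frac{C\rho_\delta}T .
\]
In particular, $\hat\sigma^2:=\hat c_2$ has mean-squared error $3\sigma^4\kappa/T+O(\rho_\delta/T)$.
\end{thrm}

The converse holds at each individual model, and allows the statistic to depend on that model.

\begin{thrm}\label{lower}
In the model \eqref{model}, let $\varepsilon_i\sim N(0,\omega^2)$ and $T\ge1$. Let $\phi$ be a nonzero polynomial with $\phi(0)=\phi'(0)=0$ and $\int\phi^2d\nu<\infty$. Then every measurable function $\tilde c$ of the observations satisfies
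\[
\E\Big(\tilde c-\frac1T\sum_{t\le T}\phi(\Delta X_t)\Big)^2\ge\frac{c\rho_\delta}T .
\]
Consequently, every estimator covered by Proposition~\ref{pyth} has variance at least $(c_{2r}+c\rho_\delta)/T$.
\end{thrm}

We can now estimate $\kappa$ without knowing $\sigma$. The question of central limit theorems was raised at the end of Section 4 of \cite{FL}. For the present estimators it has a simple answer.

\begin{crll}\label{clt}
Let $\hat\kappa=\hat c_4/(3\hat c_2^2)$, defined arbitrarily if $\hat c_2=0$, and let $\hat\kappa^{(T)}$ be its continuous-record analogue. Suppose that $T\to\infty$ and $\delta\to0$, at any relative speed. Then $\hat\kappa-\hat\kappa^{(T)}=O_P(\sqrt{\rho_\delta/T})$ and
\[
\sqrt T\,(\hat\sigma^2-\sigma^2,\ \hat\kappa-\kappa)\Longrightarrow N\Big(0,\big(\textstyle\int\phi_j\phi_k\,d\nu\big)_{j,k=1,2}\Big),
\]
where $\phi_1(x)=x^2$ and $\phi_2(x)=x^4/(3\sigma^4)-2\kappa x^2/\sigma^2$.
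\end{crll}

\section{Rates of convergence in specific models}\label{S5}

If $\nu(x)\asymp|x|^{-1-\beta}$ near zero with $0<\beta<2$, then $\psi(H)\asymp\Psi(H)\asymp H^{\beta/2}$ as $H\to\infty$. The NIG model has $\beta=1$. In the VG model $\nu(x)\asymp1/|x|$ near zero, so $\psi(H)\asymp\log H$ and $\Psi(H)\asymp\log^2H$. If $\nu$ is finite, then $\psi(H)\asymp1$ and $\Psi(H)\asymp\log H$. By \eqref{basic}, the orders are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Model & $H^*$ & $\rho_\delta$\\ \hline
$\beta$-stable-like & $\delta^{-2/(2+\beta)}$ & $\delta^{2/(2+\beta)}$\\
NIG & $\delta^{-2/3}$ & $\delta^{2/3}$\\
VG & $(\delta\log(1/\delta))^{-1}$ & $\delta\log^2(1/\delta)$\\
Compound Poisson clock & $\delta^{-1}$ & $\delta\log(1/\delta)$\\ \hline
\end{tabular}
\end{center}

For $\beta>4/3$, the order $\delta^{3/5}/T$ is thus unattainable even as an excess variance for $c_4$. Our theorems identify the order of the excess, but not its best constant. The numerical constants in $\mathcal H$ and \eqref{thr} were chosen for the proofs, and we make no claim about their finite-sample performance.

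\begin{remk}\label{heavy}\rm
Suppose, as in \cite{FL}, that the white noise only has finite moments of all orders. Fix $\alpha\in(0,1)$ and use $\lambda_K^2=(H/K)^\alpha/K$. Then Theorem~\ref{upper} holds with $\Psi(H)$ replaced by $\int\min\{Hx^2,(Hx^2)^\alpha\}\nu(dx)$, and with $C$ depending also on $\alpha$ and the noise law. For $\beta$-stable-like models with $\beta>2\alpha$, the choice $H\asymp\delta^{-2/(2+\beta)}$ still gives excess variance $O(\delta^{2/(2+\beta)}/T)$.
\end{remk}

\appendix
\section{Proofs}

We use the Mecke formula \cite[Chapter 4]{LP}. If $\Pi$ is a Poisson random measure with mean measure $m$, then
\[
\E\sum_{u\in\Pi}f(u,\Pi)=\int\E f(u,\Pi\cup\{u\})\,m(du)
\]
for nonnegative or absolutely integrable $f$. The analogous formula holds for sums over pairs of distinct points. For complex variables, $\Var(F)$ means $\E|F-\E F|^2$.

\subsection{Proof of Proposition \ref{pyth}}\label{A1}

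Let $g$ be even, bounded and $\nu$-integrable, and put $\bar\Pi(g)=\sum_{t\le T}g(\Delta X_t)-T\int g\,d\nu$. For small $|u|$, the symmetric process with L\'evy measure $(1+ug)\nu$ has likelihood ratio
\[
\mathcal L_u=e^{-uT\int g\,d\nu}\prod_{t\le T}\big(1+ug(\Delta X_t)\big).
\]
We have $\E\mathcal L_u^2=\exp(u^2T\int g^2d\nu)$ and $\E[\mathcal L_u\bar\Pi(g)]=uT\int g^2d\nu$. Hence $(\mathcal L_u-1)/u\to\bar\Pi(g)$ in $L^2$. If $\tilde c$ is unbiased along this family, it follows that
\begin{equation}\label{score}
\Cov\big(\tilde c,\bar\Pi(g)\big)=\int x^rg(x)\,\nu(dx).
\end{equation}
Both sides are continuous in $g\in L^2(\nu)$. If \eqref{score} holds for a dense set of even functions, we may therefore take $g=x^r$. This gives $\Cov(\tilde c,\hat c_r^{(T)})=\Var(\hat c_r^{(T)})$, which is \eqref{pytheq}. Density is clear in case (a).

In case (b), replace $\Lambda$ by $(1+uk)\Lambda$, where $k$ is bounded with compact support in $(0,\infty)$. This is again a model \eqref{model}, and it corresponds to
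\[
g_k(x)=\nu(x)^{-1}\int k(s)\varphi_s(x)\Lambda(ds).
\]
Let $f\in L^2(\nu)$ be even and orthogonal to every $g_k$. By Fubini's theorem, $\int f\varphi_s\,dx$ converges absolutely and vanishes for $\Lambda$-almost every $s$, hence for uncountably many $s$. The Laplace transform of $f(\sqrt y)/\sqrt y$ thus has uncountably many zeros in its half-line of absolute convergence. By analyticity and uniqueness, $f=0$. So the $g_k$ are dense among even functions. \qed

\medskip
For the last assertion of Remark~\ref{corr}, choose $k$ with $\int sk\,d\Lambda=0\ne\int s^2k\,d\Lambda$. Then $\sigma$ is constant along the family. An unbiased $\tilde\kappa$ of finite variance satisfies $\Cov(\tilde\kappa,\bar\Pi(g_k))=\sigma^{-4}\int s^2k\,d\Lambda$. Since $\Var(\bar\Pi(g_k))=T\int g_k^2d\nu$, the Cauchy--Schwarz inequality gives $\Var(\tilde\kappa)\ge c/T$.

\subsection{Proof of Theorem \ref{upper}}

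Up to a term that does not depend on $i$, and which $L_K$ ignores, we have $Y_i=Z_{i\delta}+\xi_i$, where
\[
Z_t=\sum_{a=0}^{r-1}\zeta^a(X_{aN\delta+t}-X_{aN\delta}),\qquad \xi_i=\sum_{a=0}^{r-1}\zeta^a\varepsilon_{aN+i}.
\]
On $[0,N\delta]$, $Z$ is a centered complex L\'evy process. Its L\'evy measure is the sum of the $r$ rotations of $\nu$. Since $\zeta^r=1$, almost surely
\begin{equation}\label{fold}
\sum_{t\le N\delta}(\Delta Z_t)^r=\sum_{t\le rN\delta}(\Delta X_t)^r .
\end{equation}
Permuting the $r$ pieces cyclically shows that
\begin{equation}\label{rot}
(\zeta Z,\zeta\xi)\text{ has the same law as }(Z,\xi).
\end{equation}

Because $T\ge1/4$, we have $N\ge8rH$. We study $y=(Y_0,\dots,Y_{M-1})$ for $M\in\{N/2,N\}$, so that $M\ge4rH$. The string $Y''$ is treated exactly as $Y'$. Write
\[
z_K=L_K(Z_{i\delta})_{i<M},\qquad \hat z_K=\widehat L_Ky,\qquad V=\sum_{t\le M\delta}(\Delta Z_t)^r .
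\]
By \emph{cell} $j$ we mean $\xi_j$ together with the increments of $Z$ on $[j\delta,(j+1)\delta]$. The cells are i.i.d. Both $z_K(i)$ and $\hat z_K(i)$ depend only on cells $i,\dots,i+2K-1$.

For a tuple $\bi=(i_1,\dots,i_p)$, write $z[\bi]=\prod_lz(i_l)$ and $d(\bi)=\max\bi-\min\bi$. Let $\mathcal T_K$ be the set of tuples in $I_K^r$ whose entries are congruent modulo $K$ and for which $d(\bi)\le(4r+2)K$. A tuple is \emph{interior} if all its entries lie in $[2K,M-4K]$, and is a \emph{boundary} tuple otherwise.

\begin{lmma}\label{alg}
For $K<H$ and $z$ supported in $I_K$,
\[
D_K(z)=\frac1K\sum_{\bi\in\mathcal T_K}a_K(\bi)z[\bi],\qquad |a_K(\bi)|\le1 .
\]
If $\bi$ is interior and $a_K(\bi)\ne0$, its entries split into two nonempty groups $\bi',\bi''$ with $\min\bi''-\max\bi'\ge3K$.
\end{lmma}

\begin{proof}
The $i$th summand of $Q_K$ collects the monomials whose smallest index is $i$. Thus $KQ_K(z)$ is the sum of $z[\bi]$ over the tuples congruent modulo $K$ with $d(\bi)\le2rK$. Put $w(0)=w(2K)=1/2$, $w(K)=1$, and $w=0$ elsewhere. The expansion holds with
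\[
a_K(\bi)=\one\{d(\bi)\le2rK\}-\frac12\sum_{\bj}\prod_{l=1}^rw(i_l-j_l),
\]
where $\bj\in I_{2K}^r$ has entries congruent modulo $2K$ and $d(\bj)\le4rK$.

Two residue classes modulo $2K$ contribute, and $\sum_jw(i_l-j)=1$ over each full class. So the sum over $\bj$ lies in $[0,2]$. If $\bi$ is interior and $d(\bi)\le2rK$, neither $\bj\in I_{2K}^r$ nor $d(\bj)\le4rK$ excludes a nonzero term. The sum then equals $2$, and $a_K(\bi)=0$. If $d(\bi)>2rK$, one of the $r-1$ gaps between the ordered entries exceeds $2K$, and so is at least $3K$.
\end{proof}

\begin{lmma}\label{mom}
Let $1\le p\le r$ and $\bi\in I_K^p$. For $K\le H$, we have $\E|z_K[\bi]|^2\le CK\delta$. For $K<H$, we have
\[
\E\big|\hat z_K[\bi]-z_K[\bi]\big|^2\le C\gamma_K,
\]
where the numbers $\gamma_K$ satisfy $\gamma_K\le CK\delta$ and $\sum_{K<H}\gamma_K\le C\mathcal R(H)$.
\end{lmma}

\begin{proof}
Put $q=2r-2$ and $\mu(dx)=(1+|x|^q)\nu(dx)$, so that $\int x^2d\mu<\infty$. We can write $z_K(i)=\int g_i\,dZ$, where $g_i$ is a step function. Its nonzero values are $j/K$, $1\le j\le K$, each taken on at most two intervals of length $\delta$. The cumulants of $z_K(i)$ of orders $2,\dots,2r$ are $O(K\delta)$, and $K\delta\le1$. The moment--cumulant formula and H\"older's inequality give the first claim.

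\emph{A pointwise bound.} Let $\lambda=\lambda_K$. Write $z_K(i_l)=s_l+b_l$, where $b_l$ comes from the jumps of modulus greater than $\lambda$. Both parts are centered. Let $\mathcal N$ be the number of such jumps in the union of the supports of the $g_{i_l}$. Put $e_l=L_K\xi(i_l)$ and
\[
S=\max_l|s_l|,\qquad B=\max_l|b_l|,\qquad\mathcal E=\max_l|e_l| .
\]
The variables $S$ and $\mathcal E$ and the large jumps are independent. We claim that
\begin{equation}\label{pw}
|\hat z_K(i_l)-z_K(i_l)|\le S+3\mathcal E\one_{\{\mathcal E>\lambda/2\}}+\mathcal E\one_{\{\mathcal N\ge1\}}+|b_l|\one_{\{|b_l|\le4\lambda\}} .
\end{equation}
If $|e_l|>\lambda/2$, the left side is at most $\lambda+|e_l|\le3|e_l|$. Suppose instead that $|e_l|\le\lambda/2$. If the return is kept, the left side is $|e_l|\le|z_K(i_l)|$, which is at most $S$ when $\mathcal N=0$. If the return is set to zero, the left side is $|s_l+b_l|\le2\lambda$, and either $|b_l|\le4\lambda$ or $|s_l|\ge2\lambda$. This proves \eqref{pw}. Moreover,
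\begin{equation}\label{prod}
\big|\hat z_K[\bi]-z_K[\bi]\big|^2\le C(1+S)^q(1+\mathcal E)^q(1+B)^q\sum_l|\hat z_K(i_l)-z_K(i_l)|^2 .
\end{equation}

\emph{Expectations.} The moment--cumulant formula gives
\[
\E(1+S)^q+\E(1+B)^q\le C,\qquad \E\big[S^2(1+S)^q\big]\le CK\delta\int_{|x|\le\lambda}x^2d\mu .
\]
The real and imaginary parts of $e_l$ are sub-Gaussian with variance proxy $2r\omega^2/K$. Hence $\E[\mathcal E^4(1+\mathcal E)^{2q}]\le C/K^2$ and
\begin{equation}\label{tail}
\PP(\mathcal E>\lambda/2)\le4r\,e^{-K\lambda^2/(32r\omega^2)}\le C(K/H)^4 .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E\big[\mathcal E^2(1+\mathcal E)^q\big]\le C/K,\qquad \E\big[\mathcal E^2(1+\mathcal E)^q\one_{\{\mathcal E>\lambda/2\}}\big]\le CK/H^2 .
\]
Let $n_K=K\delta\,\mu(|x|>\lambda)$. Adding a jump increases $B$ by at most its modulus. The Mecke formula, applied to $\mathcal N$ and to $\mathcal N(\mathcal N-1)$, therefore gives
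\[
\E\big[(1+B)^q\one_{\{\mathcal N\ge1\}}\big]\le Cn_K,\qquad \E\big[(1+B)^q\one_{\{\mathcal N\ge2\}}\big]\le C\min(n_K,n_K^2).
\]
For every $v>0$, the set $\{0<g_i\le v\}$ has length at most $2K\delta v$. Taking $v=4\lambda/|x|$ for a single large jump of modulus $|x|$, we obtain
\[
\E\big[|b_l|^2\one_{\{|b_l|\le4\lambda,\ \mathcal N=1\}}(1+B)^q\big]\le CK\delta\int_{|x|>\lambda}\frac{\lambda^3}{|x|}\,d\mu .
\]
Inserting these estimates in \eqref{pw} and \eqref{prod} proves the second claim, with
\begin{gather*}
\gamma_K=\frac K{H^2}+\delta\int h_K\,d\mu+\lambda^2\min(n_K,n_K^2),\\
h_K(x)=K\min\Big(x^2,\frac{\lambda^3}{|x|}\Big)+\one_{\{|x|>\lambda\}} .
\end{gather*}
We have $H^{-2}\le\delta$, $h_K(x)\le CKx^2$ and $\lambda^2n_K\le CK\delta$. Hence $\gamma_K\le CK\delta$.

\emph{Summation over scales.} Write $K=2^{-\ell}H$ with $\ell\ge1$. Put $u=Hx^2$ and $v_\ell=H\lambda_K^2=96r\omega^2\ell2^\ell$. Then
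\[
h_K(x)=2^{-\ell}\min\big(u,v_\ell^{3/2}u^{-1/2}\big)+\one_{\{u>v_\ell\}} .
\]
Let $\ell_0$ be the smallest $\ell\ge1$ with $v_\ell\ge u$. The terms with $\ell\ge\ell_0$ sum to at most $2^{1-\ell_0}u\le\min(u,C\ell_0)$. A term with $\ell<\ell_0$ is at most $C\ell(v_\ell/u)^{1/2}+1$. Since $v_{\ell+1}\ge2v_\ell$, these terms sum to at most $C(\ell_0-1)$. If $\ell_0=1$ then $u\le C$, and otherwise $u\ge c2^{\ell_0}$. In both cases,
\begin{equation}\label{sumh}
\sum_{K<H}h_K(x)\le C\log(1+Hx^2).
\end{equation}
On $|x|\le1$ we have $\mu\le2\nu$. By \eqref{conc},
\[
\int_{|x|>1}\log(1+Hx^2)\,d\mu\le C\log(1+H)\le C\Psi(H).
\]
Thus $\sum_K\int h_K\,d\mu\le C\Psi(H)$. Next, $H\lambda^2\ge c$ and $\psi(H)\ge\psi(1)>0$ imply $\mu(|x|>\lambda)\le C\psi(H)$. So $n_K\le C2^{-\ell}\eta(H)$, and $\sum_K\lambda_K^2n_K^2\le C\eta(H)^2/H$. Finally, $\sum_KK/H^2\le1/H$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.}

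\emph{Step 1: unbiasedness.} Thresholding commutes with multiplication by $\zeta$. By \eqref{rot},
\begin{equation}\label{cent}
\E z_K[\bi']=\E\hat z_K[\bi']=0\qquad\text{for every tuple $\bi'$ of length }1,\dots,r-1 .
\end{equation}
The two groups in Lemma~\ref{alg} involve disjoint cells. Hence the interior tuples contribute nothing to $\E D_K(\hat z_K)$. Since $M\ge(4r+8)K$, no tuple in $\mathcal T_K$ has both an entry below $2K$ and an entry above $M-4K$. The coefficient and expectation of a boundary monomial thus depend only on its position relative to the nearby end. So $\E D_K(\hat z_K)$ does not depend on $M$.

The statistic $Q_H(L_Hy)$ is a homogeneous polynomial of degree $r$ in the independent variables $Z_{j\delta}-Z_{(j-1)\delta}$ and $\xi_j$. By \eqref{rot}, only pure $r$th powers can have nonzero mean. Since the lower moments of $Z_\delta$ vanish, $\E Z_\delta^r$ equals the corresponding cumulant, $r\delta c_r$.

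The coefficients of the two pure powers with index $j$ are the values of $Q_H(L_Hf)$ at the step $f_i=\one_{\{i\ge j\}}$ and at the spike $f_i=\one_{\{i=j\}}$. In both cases $L_Hf$ is supported in $\{j-2H+1,\dots,j\}$, so
\[
Q_H(L_Hf)=\frac1H\sum_{k=0}^{H-1}\Big(\sum_{i\equiv k\ ({\rm mod}\ H)}L_Hf(i)\Big)^r .
\]
For $2H\le j\le M-2H$, each inner sum telescopes to $1$ for the step and to $0$ for the spike. For other $j$, the value depends only on the position of $j$ relative to the nearby end. Altogether,
\[
\E U_H(y)=Mr\delta c_r+b,
\]
with $b$ independent of $M$. The term $b$ cancels in \eqref{est}, and $\E\hat c_{r,H}=c_r$.

\emph{Step 2: reduction to a variance bound.} Put $T'=rN\delta\in(T-2r\delta,T]$. By \eqref{fold} and Step 1, $T'(\hat c_{r,H}-\hat c_r^{(T')})$ is centered. It is the real part of a linear combination, with coefficients $2,-1,-1$, of three variables of the form $U_H(y)-V$. Also,
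\begin{equation}\label{trim}
\E\big(\hat c_r^{(T')}-\hat c_r^{(T)}\big)^2=c_{2r}\Big(\frac1{T'}-\frac1T\Big)\le\frac{C\delta}T ,
\end{equation}
and $\delta\le1/H$. It therefore suffices to show that $\Var(U_H(y)-V)\le CT\mathcal R(H)$.

Since $R_Kz_K=z_{2K}$, we have $\sum_{K<H}D_K(z_K)=Q_1(z_1)-Q_H(z_H)$. Hence
\begin{equation}\label{dec}
U_H(y)-V=\{Q_1(z_1)-V\}+\{Q_H(L_Hy)-Q_H(z_H)\}+\sum_{K<H}(A_K+B_K).
\end{equation}
Here $A_K$ and $B_K$ are the sums of $K^{-1}a_K(\bi)(\hat z_K[\bi]-z_K[\bi])$ over the interior and the boundary tuples, respectively.

\emph{Step 3: the finest and coarsest scales.} Let $v=\sum_{t\le\delta}(\Delta Z_t)^r$. By the moment--cumulant formula, each of $\E|Z_\delta|^{2r}$, $\E[Z_\delta^r\bar v]$ and $\E|v|^2$ equals $r\delta c_{2r}+O(\delta^2)$. So $\E|Z_\delta^r-v|^2\le C\delta^2$. A monomial of $Q_1(z_1)$ involving two or more cells also has second moment $O(\delta^2)$. There are $O(M)$ terms of these two kinds, each independent of all but $O(1)$ others. The last cell of $V$ adds a term of variance $O(\delta)$. The first bracket in \eqref{dec} thus has variance at most $CT\delta$.

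Expand each monomial of the second bracket using $L_Hy=z_H+L_H\xi$. A term with $p$ noise factors has second moment at most $CH^{-p}H\delta$ if $1\le p<r$, and at most $CH^{-r}$ if $p=r$. Both bounds are $O(\delta)$. There are $O(M)$ terms, each with weight $1/H$ and each independent of all but $O(H)$ others. The variance is at most $CM\delta/H\le CT/H$.

\emph{Step 4: interior terms.} Split an interior tuple with $a_K(\bi)\ne0$ as in Lemma~\ref{alg}. By independence and Lemma~\ref{mom},
\[
\E\big|\hat z_K[\bi']\hat z_K[\bi'']-z_K[\bi']z_K[\bi'']\big|^2\le C(K\delta\gamma_K+\gamma_K^2)\le CK\delta\gamma_K .
\]
Counting as in Step 3 gives $\E|A_K|^2\le CK^{-2}\cdot MK\cdot K\delta\gamma_K\le CT\gamma_K$.

Suppose that $(4r+4)K'<K$. A term of $A_{K'}$ depends on fewer than $K$ consecutive cells. At least $K$ cells separate the two factors of a monomial in $A_K$. One of those factors is therefore independent of the pair formed by the other factor and the term of $A_{K'}$. That factor is centered by \eqref{cent}, so $\E[A_K\overline{A_{K'}}]=0$. Each $A_K$ is thus orthogonal to all but boundedly many others, and
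\[
\E\Big|\sum_KA_K\Big|^2\le CT\sum_K\gamma_K\le CT\mathcal R(H).
\]

\emph{Step 5: boundary terms.} There are $O(K)$ boundary tuples, so $\E|B_K|^2\le C\gamma_K$. Let $K'\le K$. The variable $B_{K'}$ depends only on cells within $CK'$ of the two ends, and only $O(K')$ terms of $B_K$ involve those cells. Hence
\[
|\Cov(B_K,B_{K'})|\le C\frac{K'}K\sqrt{\gamma_K\gamma_{K'}}\le C\frac{K'}K(\gamma_K+\gamma_{K'}).
\]
Summing over powers of two gives $\Var(\sum_KB_K)\le C\sum_K\gamma_K\le CT\mathcal R(H)$. All the terms of \eqref{dec} are now bounded as required. \qed

\medskip\noindent\textbf{Proof of Remark \ref{heavy}.}
Condition \eqref{subg} was used only for moments of $L_K\xi$ and for \eqref{tail}. The Marcinkiewicz--Zygmund inequality gives $\E|L_K\xi(i)|^p\le C_pK^{-p/2}$ for all $p\ge2$. Markov's inequality with $p=8/\alpha$ then gives $\PP(\mathcal E>\lambda/2)\le C(K/H)^4$.

In the summation over scales, we now have $v_\ell=2^{(1+\alpha)\ell}$. The same split at $\ell_0$ replaces the right side of \eqref{sumh} by $C\min(u,u^\alpha)$. For $u=Hx^2$, this minimum is at least $H^\alpha\min(1,x^2)$, and it is at most $H^\alpha x^2$ when $|x|>1$. So $\mu$ can again be replaced by $\nu$. The bound on $\sum_K\lambda_K^2n_K^2$ is unchanged because $\alpha<1$. \qed

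\subsection{Proofs of Theorem \ref{main} and Corollary \ref{clt}}

The estimator \eqref{est} and the selector depend only on differences within their own parts of the data, so they are independent. Conditioning on $\widehat H$ and applying Theorem~\ref{upper} shows that $\hat c_r$ satisfies condition (a) of Proposition~\ref{pyth}. This proves unbiasedness and the equality in Theorem~\ref{main}.

The two parts cover all of $[0,T]$ except a set of length at most $2\delta$. As in \eqref{trim}, this costs $O(\delta/T)$. It remains to prove that $\E\mathcal R(\widehat H)\le C\rho_\delta$. By \eqref{basic} and the concavity of $\Psi$,
\begin{equation}\label{Rb}
\mathcal R(H)\le2/H+\rho_\delta\max(1,H/H^*)^3 .
\end{equation}

We have $\E e^{iuX_1}=e^{-\chi(u)}$, where
\[
\chi(u)=\int(1-e^{-u^2s/2})\Lambda(ds)\asymp\int\min(1,u^2s)\Lambda(ds)\asymp\psi(u^2).
\]
Take $u=\sqrt H/(2\omega)$ and $w_j=\min(j,2H-j)/H$. Then
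\[
\E p_H=\E\cos\big(uL_H\varepsilon(0)\big)\,\exp\Big(-\delta\sum_{j=1}^{2H-1}\chi(uw_j)\Big).
\]
The first factor lies in $[3/4,1]$, because $\E|L_H\varepsilon(0)|^2\le2\omega^2/H$. All the $w_j$ are at most $1$, and at least $H$ of them are at least $1/2$. Therefore
\[
\tfrac34e^{-C\eta(H)}\le\E p_H\le e^{-c\eta(H)} .
\]
By \eqref{basic}, there is $C_0\ge1$ such that $\E p_H\ge2/3$ for $H\le H^*/C_0$, and $\E p_H\le1/3$ for $H\ge C_0H^*$. The statistic $p_H$ is an average of at least $c/(H\delta)$ independent variables in $[-1,1]$. Hoeffding's inequality gives
\[
\PP(|p_H-\E p_H|\ge1/6)\le2e^{-c/(H\delta)} .
\]
It follows that
\[
\E\frac1{\widehat H}\le\frac{C_0}{H^*}+\frac1{\max\mathcal H}+\sum_{H\in\mathcal H}\frac2He^{-c/(H\delta)}\le C_0\rho_\delta+C\delta\le C\rho_\delta .
\]

Let $H_1$ be the smallest power of two that is at least $\max(C_0H^*,\delta^{-1/2})$. Then $H_1\le CH^*$ by \eqref{basic}. If $H_1\notin\mathcal H$, then $\widehat H\le H_1$ always. Otherwise $\widehat H>H_1$ forces $p_{H_1}>1/2$. Since $\widehat H\le1/\delta$,
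\[
\E(\widehat H/H_1)^3\le1+2(H_1\delta)^{-3}e^{-c/(H_1\delta)}\le C .
\]
Together with \eqref{Rb}, these bounds prove Theorem~\ref{main}.

For the corollary, note that $T(\hat c_2^{(T)},\hat c_4^{(T)})$ is a square-integrable L\'evy process in $T$, so it obeys the classical central limit theorem. Theorem~\ref{main} gives $\hat c_r-\hat c_r^{(T)}=O_P(\sqrt{\rho_\delta/T})=o_P(T^{-1/2})$. The map $(a,b)\mapsto(a,b/(3a^2))$ is smooth near $(c_2,c_4)$. The mean value theorem and the delta method give the two claims. \qed

\subsection{Proof of Theorem \ref{lower}}

We compare a path having two nearby jumps with the path in which they are merged.

\emph{Step 1: reduction to one block.} Choose $v>0$ with $\Lambda([v,2v])>0$. Since $\varphi_s\ge\varphi_v/\sqrt2$ for $s\in[v,2v]$, we have $\nu\ge2a\varphi_v$ for some $a>0$. Write $X=X'+X''$, with independent symmetric components whose L\'evy densities are $\nu'=\nu-a\varphi_v\ge\nu/2$ and $a\varphi_v$.

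The interval $[0,T]$ contains at least $T/2$ consecutive blocks of length $t_0=\lfloor1/\delta\rfloor\delta\in(3/4,1]$. Reveal to the statistician the values of $X$ at the block endpoints, the jump times of $X''$, and everything after the last block. This can only reduce the smallest mean-squared error. The enlarged information splits into independent parts, one for each block, so the conditional variances add.

With probability at least $ae^{-a}/4$, the process $X''$ has exactly one jump in $(0,t_0]$, at a time $t\le1/4$. Condition on this event and on $t$. The jump size $J\sim N(0,v)$, the process $X'$ and the noise are independent. The target for the block is
\[
\Phi=\phi(J)+\sum_{u\le t_0}\phi(\Delta X'_u).
\]
The information $\mathcal D$ consists of $X_{t_0}$ and the observations at times in $(0,t_0]$. It suffices to prove, uniformly in $t$, that
\begin{equation}\label{goal}
\E\Var(\Phi\mid\mathcal D)\ge c\rho_\delta .
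\end{equation}

\emph{Step 2: a variable orthogonal to the data.} Put $H=H^*$, which is at least $1$ for small $\delta$. Define
\[
s(x)=\frac{c_0\delta\log(1+Hx^2)}{x^2},\qquad c_0=\min\{\omega^2/8,\ \psi(1)/2\}.
\]
Then $s(x)\le c_0\delta H=c_0/\psi(H)\le1/2$. Let
\[
\mathcal A=\{(s,x):x_0<|x|\le1,\ 0<s\le s(x)\},\qquad \mathcal I=\int_{\mathcal A}x^2\,ds\,\nu'(dx).
\]
By \eqref{conc}, $\int_{|x|\le1}\log(1+Hx^2)d\nu\ge c\Psi(H)$. Choosing $x_0=x_0(\delta)>0$ small enough and using \eqref{basic}, we get
\begin{equation}\label{Ilow}
\mathcal I\ge c\delta\Psi(H)\ge c\rho_\delta\ge c/H .
\end{equation}

Let $\one_s$ be the indicator vector of $\{i:t\le i\delta<t+s\}$. The likelihood ratio for shifting $(J,\varepsilon)$ by $(x,-x\one_s)$ is
\[
\mathcal L_{s,x}=\exp\Big(x\Xi_s-\frac{x^2}2\Var(\Xi_s)\Big),\qquad \Xi_s=\frac Jv-\frac1{\omega^2}\sum_{t\le i\delta<t+s}\varepsilon_i .
\]
Let $k\ge2$ be the degree of $\phi$ and $a_k$ its leading coefficient. The polynomial $g=(-1)^{k-1}\varphi_v^{(k-1)}/\varphi_v$ satisfies $\E[g(J)f(J)]=\E f^{(k-1)}(J)$ for every polynomial $f$. Define
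\[
G=g(J)\sum_{s:\,(s,\Delta X'_{t+s})\in\mathcal A}\Delta X'_{t+s}-\int_{\mathcal A}x\,g(J-x)\mathcal L_{s,x}\,ds\,\nu'(dx).
\]
Let $F=F(X',J,\varepsilon)$ be bounded or equal to $\Phi$. Apply the Mecke formula to the first term of $G$, and the Gaussian shift to the second. This gives
\begin{multline*}
\E[FG]=\int_{\mathcal A}x\,\E\Big[g(J)\big\{F(X'+x\one_{[t+s,\infty)},J,\varepsilon)\\
-F(X',J+x,\varepsilon-x\one_s)\big\}\Big]ds\,\nu'(dx).
\end{multline*}
The two configurations produce the same observations. They also produce the same $X_{t_0}$, since $t+s<t_0$. Hence $\E[G\mid\mathcal D]=0$.

For $F=\Phi$, the expression in braces is $\phi(J)+\phi(x)-\phi(J+x)$. Its $(k-1)$th derivative in $J$ is $-k!\,a_kx$. Therefore
\begin{equation}\label{cov}
\E[\Phi G]=-k!\,a_k\,\mathcal I .
\end{equation}

\emph{Step 3: the size of $G$.} By symmetry, $\int_{\mathcal A}x\,ds\,\nu'(dx)=0$. So the first term of $G$ has $L^2$ norm $\|g(J)\|_2\sqrt{\mathcal I}$. For the same reason, we may subtract $g(J)$ from $g(J-x)\mathcal L_{s,x}$ in the second term.

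For $(s,x)\in\mathcal A$, put $u=Hx^2$ and $w=x^2\Var(\Xi_s)$. We have $x^2\le C\log(1+u)$ by \eqref{conc}, and
\[
w\le x^2\Big(\frac1v+\frac{1+s/\delta}{\omega^2}\Big)\le Cx^2+\frac18\log(1+u).
\]
The lognormal variable $\mathcal L_{s,x}$ satisfies $\|\mathcal L_{s,x}-1\|_4\le C\sqrt w\,e^{2w}$. For $w\le1$ this follows from $|e^z-1|\le|z|e^{|z|}$, and for $w>1$ from $\|\mathcal L_{s,x}\|_4=e^{3w/2}$. Consequently,
\begin{align*}
\|g(J-x)\mathcal L_{s,x}-g(J)\|_2&\le\|g(J-x)\|_4\|\mathcal L_{s,x}-1\|_4+C|x|\\
&\le C(1+u)^{1/4}\log^{1/2}(1+u).
\end{align*}
Note that $|x|s(x)=c_0\delta\sqrt H\,u^{-1/2}\log(1+u)$, and that
\[
u^{-1/2}(1+u)^{1/4}\log^{3/2}(1+u)\le\frac{Cu}{1+u}\qquad(u>0).
\]
By Minkowski's inequality, the second term of $G$ has $L^2$ norm at most $C\delta\sqrt H\psi(H)=CH^{-1/2}$. By \eqref{Ilow}, it follows that $\E G^2\le C\mathcal I$.

Finally, $\E[G\mid\mathcal D]=0$, \eqref{cov} and the Cauchy--Schwarz inequality give
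\[
\E\Var(\Phi\mid\mathcal D)\ge\frac{(\E[\Phi G])^2}{\E G^2}\ge c\,\mathcal I\ge c\rho_\delta .
\]
This is \eqref{goal}. The last assertion of the theorem follows from \eqref{pytheq} with $\phi(x)=x^r$. \qed

\begin{thebibliography}{99}\small
\bibitem{BHLS} O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde and N. Shephard (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76.
\bibitem{CR} D. G. Chapman and H. Robbins (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22.
\bibitem{DeJu} B. Delyon and A. Juditsky (1996). On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.} 3.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.
\bibitem{FW} J. Fan and Y. Wang (2007). Multi-scale jump and volatility analysis for high-frequency financial data. \emph{J. Amer. Statist. Assoc.} 102.
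\bibitem{FL} J. E. Figueroa-L\'opez and K. Lee (2017). Estimation of a noisy subordinated Brownian motion via two-scales power variations. arXiv:1702.01164.
\bibitem{Gi} M. B. Giles (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.
\bibitem{GJ} A. Gloter and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5.
\bibitem{Go} I. J. Good (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78.
\bibitem{JLMPV} J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119.
\bibitem{JPV} J. Jacod, M. Podolskij and M. Vetter (2010). Limit theorems for moving averages of discretized processes plus noise. \emph{Ann. Statist.} 38.
\bibitem{Ko} Y. Koike (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. \emph{Stat. Inference Stoch. Process.} 20. arXiv:1403.7889.
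\bibitem{LP} G. Last and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{MZC} P. A. Mykland, L. Zhang and D. Chen (2019). The algebra of two scales estimation, and the S-TSRV. \emph{J. Econometrics} 208.
\bibitem{Qu} M. H. Quenouille (1949). Approximate tests of correlation in time-series. \emph{J. Roy. Statist. Soc. B} 11.
\bibitem{Zh} L. Zhang (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12.
\bibitem{ZMA} L. Zhang, P. A. Mykland and Y. A\"it-Sahalia (2005). A tale of two time scales. \emph{J. Amer. Statist. Assoc.} 100.
\end{thebibliography}
\end{document}
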